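# Eliminating Bad Local Minima in Narrow Residual Networks near the Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt and Ma proved that deep linear residual networks have no bad critical points near the identity, and conjectured a similar statement for ReLU blocks. The known nonlinear results either use wide blocks or only compare local minima with linear models. We ask whether depth alone can remove bad local minima. Read literally, the conjecture is false, and we show that it stays false at every depth under ordinary weight decay. It becomes true, up to an error that vanishes with the depth $L$, once a small weight decay coefficient varies from block to block. Even with one neuron per block, every local minimum whose blocks are within $O(1/L)$ of the identity then fits each of $n$ arbitrary labels to accuracy $O(1/L)$. The required depth is polynomial in $n$ in each fixed dimension and exponential in the dimension. We prove that no choice of coefficients within a factor of two of each other avoids this exponential.

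## 1 Introduction

Residual connections let every layer of a very deep network stay close to the identity. Hardt and Ma [1] showed why this helps when the blocks are linear. Under a determinant condition on the target, a global minimum exists in which each of the $L$ blocks has norm $O(1/L)$. Moreover, every critical point whose blocks have norm below one is a global minimum. They conjectured an analogue of the second statement for residual blocks with a ReLU activation; see also [2]. Their ReLU blocks are narrow, with as many neurons as the state has coordinates.

The analogue cannot be literal, for well-known reasons. The zero parameter is stationary for every dataset. A network whose ReLUs are strictly off on all samples is a local minimum, however small its weights are. What remains is the following question: *can an arbitrarily small regularizer make every local minimum of a narrow residual network near the identity fit the data, and how deep must the network be?*

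We answer it using an idea of Liang, Sun and Srikant [3]. They give each neuron of a two-layer network its own weight decay coefficient. Every nonzero neuron at a local minimum ties its coefficient to quantities shared by all neurons. For generic coefficients only a limited number of these equations can hold. Some neuron is therefore exactly zero, and perturbing it certifies a small error.

In a narrow residual network nothing is exactly shared, since each block has its own input and its own backpropagated signal. The count of [3] then fails (Theorem 4). However, a deep network near the identity contains a long run of blocks over which the state hardly moves. We show that distinct coefficients force zero neurons in such a run, by an argument that tolerates the remaining motion. Our results are as follows.

1. With periodically varying coefficients and enough depth, all local minima near the identity fit the data, at every block width (Theorem 1).
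2. With equal coefficients, no depth is enough (Theorem 3).
3. For $n=2d-1$ samples in dimension $d$, depth $2^{\Theta(d)}$ is both sufficient and necessary (Theorems 1 and 4). In contrast, one block of width $2nd+3$ with a coefficient for each neuron suffices at any depth (Theorem 5).

### 1.1 Relationship to prior work

- *Comparison with Linear Models.* Shamir [2] and Kawaguchi and Bengio [4] show that local minima of networks with one residual connection are no worse than certain linear models. Yun, Sra and Jadbabaie [5] treat many blocks under geometric conditions. These results do not say that a local minimum fits nonlinear data.

- *Infinitely Expressive or Wide Blocks.* Bartlett, Evans and Long [6] prove that near-identity compositions are optimal if they are critical with respect to arbitrary functional perturbations. They also note that this fails for parametric gradients. We use the invertibility of the later blocks as they and [1] do. Mean-field analyses [7, 8] pass to infinitely many neurons at each depth. The convergence results [9, 10] need a width that grows with $n$. We know of no earlier result showing that all near-identity local minima fit the data when the block width is fixed.

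- *Inactive Neurons.* Haeffele and Vidal [11] use a zero unit as a certificate of optimality. Forcing such a unit through unequal coefficients is due to [3, 12], and Theorem 5 follows the count of [3] closely. Unequal $\ell_2$ penalties are also known to break the rotation symmetry of linear autoencoders [13]. Lemma 2 uses an approximate symmetry of this kind between different blocks.

- *Counting Activation Patterns.* For two-layer networks with equal weight decay, Boursier et al. [14] show that a width of about $\min(n^d,2^n)$ makes *most* activation regions free of bad minima. A similar count governs our depth, but our conclusion covers *every* local minimum in the region considered.

- *Expressivity.* Residual networks with one neuron per block are universal approximators [15]. Theorem 2 uses the standard shear construction from the control of neural ODEs [16]. We include it only to show that Theorem 1 is not vacuous.

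## 2 Preliminaries

**Network.** We write $|\cdot|$ for the Euclidean norm, and $\tilde h=(h,1)$ for $h\in\mathbb R^d$. Given inputs $x_1,\dots,x_n\in\mathbb R^d$, a network of depth $L$ and block width $w\ge1$ computes
$$h_{0,i}=x_i,\qquad h_{\ell,i}=h_{\ell-1,i}+g_\ell(h_{\ell-1,i}),\qquad g_\ell(h)=V_\ell\,(U_\ell\tilde h)_+ .$$
Here $V_\ell\in\mathbb R^{d\times w}$, $U_\ell\in\mathbb R^{w\times(d+1)}$, and $\theta$ collects these matrices. The blocks of [1] have $w=d$. A *neuron* is a pair $\omega=(v,u)\in\mathbb R^{2d+1}$ formed by a column of $V_\ell$ and the matching row of $U_\ell$. It is *inactive* if $\omega=0$.

**Distance from the identity.** Define the mass of a block, the total mass and the near-identity set by
$$m_\ell=\tfrac12\big(\|V_\ell\|_F^2+\|U_\ell\|_F^2\big),\qquad M(\theta)=\sum_{\ell}m_\ell,\qquad \mathcal N=\{\theta:\ m_\ell\le\tfrac12\text{ for all }\ell\}.$$
The $O(1/L)$ regime of [1] corresponds to $m_\ell=O(1/L)$, which gives $M(\theta)=O(1)$.

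The map $g_\ell$ is $m_\ell$-Lipschitz and satisfies $|g_\ell(h)|\le m_\ell|\tilde h|$. For $\theta\in\mathcal N$, each block is a bijection of $\mathbb R^d$ by the contraction principle. Since $(1-m)^{-1}\le e^{2m}$ for $m\le\frac12$, we have the following fact.

> **(F)** For $\theta\in\mathcal N$, a run of consecutive blocks of total mass $M'$ is $e^{M'}$-Lipschitz, has an $e^{2M'}$-Lipschitz inverse, and multiplies $|\tilde h|$ by at most $e^{M'}$.

**Objective.** Given losses $R_i:\mathbb R^d\to\mathbb R$ and coefficients $\lambda_1,\dots,\lambda_L$, let
$$F(\theta)=\sum_{i=1}^nR_i(h_{L,i})+\sum_{\ell=1}^L\lambda_\ell\, m_\ell .$$
A *local minimum on $\mathcal N$* is a local minimum of the restriction of $F$ to $\mathcal N$. This includes every unconstrained local minimum that lies in $\mathcal N$.

## 3 Assumptions

**Assumption 1 (Dataset).** There are $X\ge1$ and $\gamma\in(0,1]$ such that $|\tilde x_i|\le X$ for all $i$ and $|x_i-x_j|\ge\gamma$ for all $i\ne j$.

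**Assumption 2 (Loss function).** Each $R_i$ is continuously differentiable and satisfies $|\nabla R_i(z)|\le|z|+X$.

**Remark:** The squared loss $R_i(z)=\frac12|z-y_i|^2$ qualifies if $|y_i|\le X$. In that case $|\nabla R_i(h_{L,i})|$ is the error on sample $i$. The softmax cross-entropy qualifies if $X\ge\sqrt2$, and a gradient of norm below $\frac12$ then means that the sample is classified correctly.

**Assumption 3 (Coefficients).** Let
$$k=(2d+1)\min\{3^n,(2n+1)^{d+1}\}+3 .$$
For some $\lambda\in(0,1]$, the coefficients lie in $[\lambda,2\lambda]$ and have period $k$. Any two of $\lambda_1,\dots,\lambda_k$ differ by at least $\Delta>0$.

**Remark:** The sawtooth $\lambda_\ell=\lambda(1+(\ell\bmod k)/k)$ qualifies with $\Delta=\lambda/k$. It depends on the data only through $n$ and $d$.

## 4 All Local Minima near the Identity Fit the Data

Our main result holds for every block width, including $w=1$.

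**Theorem 1.** *Let Assumptions 1–3 hold, let $B\ge1$, and suppose that*
$$L\ \ge\ 150\,d\,n\,k\,B\,e^{3B}X^2/\Delta .$$
*Then every local minimum $\theta$ on $\mathcal N$ with $M(\theta)\le B$ satisfies*
$$\max_i|\nabla R_i(h_{L,i})|\ \le\ \frac{36\,n\sqrt d\,X e^{3B}}{\gamma}\,\lambda. \tag{1}$$

**Remarks:** Appendix A contains the proof.

(1) The mechanism is as follows. Take two neurons with the same activation pattern in a run of blocks of very small total mass. Rotating them into each other barely changes the network, but it moves weight between two different coefficients. At a local minimum the two neurons must therefore be nearly orthogonal. Only $2d+1$ such vectors fit in $\mathbb R^{2d+1}$, so some neurons vanish. Three inactive neurons can then move any one sample while almost fixing the others.

(2) The proof also covers points with no feasible direction of first-order descent. If such a point violates (1), it is a strict saddle: for some $c>0$ there are $\theta'\ne\theta$ arbitrarily close to $\theta$ with $F(\theta')\le F(\theta)-c|\theta'-\theta|^2$. The point $\theta=0$ shows that this alternative cannot be excluded.

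Taking the smallest $\lambda$ that the theorem allows gives the following.

**Corollary 1.** *Fix distinct inputs and arbitrary labels. Use the squared loss and the sawtooth with $\lambda=150\,dnk^2Be^{3B}X^2/L$. As $L\to\infty$, uniformly over the local minima on $\mathcal N$ with $M(\theta)\le B$,*

1. *$\max_i|h_{L,i}-y_i|=O(1/L)$ if $B$ is fixed;*
2. *$\max_i|h_{L,i}-y_i|=O(L^{-1/7}\ln L)$ if $B=\frac17\ln L$.*

*In both cases $\lambda\to0$.*

The region in Theorem 1 does contain local minima.

**Theorem 2.** *Let $d\ge2$, let the inputs be distinct, let the labels be distinct, and use the squared loss. There is a number $B_0$, depending only on the data, such that for all $L\ge\max\{2n,8nB_0\}$:*

1. *some $\theta\in\mathcal N$ with $M(\theta)\le B_0$ and all $m_\ell\le4nB_0/L$ fits the data exactly;*
2. *for any $\lambda>0$ and any coefficients in $[\lambda,2\lambda]$, the function $F$ attains its minimum on $\mathcal N$, and every minimizer has $M(\theta)\le2B_0$.*

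**Remark:** See Appendix B for the proof.

## 5 Can the Conditions Be Weakened?

Theorem 1 asks for unequal coefficients and a large depth. In this section we show that both are needed. We begin with ordinary weight decay.

**Theorem 3 (Equal coefficients).** *Let $e_1$ be a unit vector. Take $(x_1,y_1)=(e_1,2e_1)$ and $(x_2,y_2)=(-2e_1,-3e_1)$ with the squared loss. For all $d,w,L\ge1$ and $\lambda_1=\dots=\lambda_L=\lambda\in[0,1]$, the function $F$ has a local minimum with all $m_\ell<2/L$ and $|h_{L,2}-y_2|=1$.*

Next we allow any coefficients within a factor of two of each other, periodic or not.

**Theorem 4 (Exponential depth).** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $Lw\le2^{cd}$, $\lambda\in(0,1]$ and $\lambda_1,\dots,\lambda_L\in[\lambda,2\lambda]$. Then there is a dataset of $n=2d-1$ samples such that, with the squared loss:*

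1. *Assumptions 1 and 2 hold with $X=5d$ and $\gamma=1$;*
2. *$F$ has a local minimum with no inactive neuron, with all $m_\ell\le1/(4L)$, and with $|h_{L,i}-y_i|=1$ for some $i$.*

**Remarks:** Both theorems are proved in Appendix C.

(1) Take $n=2d-1$, $X=5d$, $\gamma=B=1$ and $\lambda=d^{-3}$. By Theorem 1, the sawtooth gives error $O(d^{-1/2})$ once $L\ge2^{Cd}$, for an absolute constant $C$. By Theorem 4, no coefficients in $[\lambda,2\lambda]$ guarantee error below $1$ when $Lw\le2^{cd}$. For $w\le d$, the required depth is thus $2^{\Theta(d)}$.

(2) When $w=1$, every neuron has its own coefficient, exactly as in [3]. Generic coefficients can then leave exponentially many neurons active, whereas [3] finds an inactive one among any $n+1$.

## 6 Discussion: One Wide Block

If a single block is wide, its neurons share their input and their backpropagated signal, and the exact count of [3] is available again. In this section we replace the penalty $\lambda_\ell m_\ell$ of that block by $\frac12\sum_{j=1}^w\kappa_j|\omega_j|^2$, where $\omega_1,\dots,\omega_w$ are its neurons. The other blocks may have any widths and any coefficients.

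**Theorem 5.** *Suppose that one block has width $w\ge2nd+3$. There is a null set $\mathcal C\subset\mathbb R^w$, depending only on $n$, $d$ and $w$, with the following property. Let Assumptions 1 and 2 hold, let $\lambda>0$, and let $\kappa\in[\lambda,2\lambda]^w\setminus\mathcal C$. Then, at any depth, every local minimum with $\max_\ell m_\ell<\frac12$ satisfies (1) with $B=M(\theta)$.*

**Remark:** The proof is in Appendix D. Since $M(\theta)\le L/2$, letting $\lambda\to0$ at fixed depth drives the error to zero at all local minima in the interior of $\mathcal N$. Together with Theorem 4, this separates width from depth exponentially, as ways of removing bad minima with one coefficient per neuron.

## 7 Conclusions

For ReLU residual networks in the near-identity regime of Hardt and Ma, bad local minima survive at every depth without regularization and with equal weight decay. A vanishing, block-dependent weight decay removes them at every width. The price is a depth exponential in the dimension, and this price is unavoidable.

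Our results concern a finite sample and the shape of the landscape, and they give no training time. For narrow blocks they reach a total mass of order $\ln L$, whereas the linear theorem of [1] covers all blocks of norm below one. We do not know whether Theorem 1 extends to all of $\mathcal N$, or whether its depth must grow as $\lambda\to0$.

## Appendix A. Proof of Theorem 1

### A.1 Choice of a window

Let $\theta$ be as in the theorem, and set
$$H=e^BX,\qquad\Gamma=2nHe^B,\qquad\varepsilon=2Bk/L .$$
Assumption 3 implies $\Delta\le\lambda\le1$. The depth condition therefore gives $L\ge k$, $\varepsilon<\frac12$ and
$$12\,\Gamma H\varepsilon=\frac{48\,nkBe^{3B}X^2}{L}<\frac{\Delta}{3d}\le\frac{\Delta}{2d+1}. \tag{2}$$

The network contains $\lfloor L/k\rfloor\ge L/(2k)$ disjoint runs of $k$ consecutive blocks. One of them, the *window*, has total mass at most $\varepsilon$. Its coefficients are pairwise $\Delta$-separated. Since $\varepsilon<\frac12$, all small perturbations of its blocks stay in $\mathcal N$.

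Let $z_i$ be the state of sample $i$ on entering the window. By (F), all states satisfy $|\tilde h_{\ell,i}|\le H$. Hence
$$\text{any two states of the same sample in the window are at most }\varepsilon H\text{ apart}. \tag{3}$$

Let $G$ be the map computed by the blocks after the window. It is $e^B$-Lipschitz, and $|\nabla R_i(h_{L,i})|<2H$. Near the current outputs of the window, the loss is therefore a $\Gamma$-Lipschitz function of those outputs in the norm $\max_i|\cdot|$.

### A.2 Important lemmas

The first lemma says that changes to different blocks of the window almost add up.

**Lemma 1.** *Change the blocks of the window from $g_\ell$ to $g'_\ell$ by a sufficiently small change of parameters. Fix a sample with unperturbed states $h_\ell$, and put $\pi_\ell=g'_\ell(h_{\ell-1})-g_\ell(h_{\ell-1})$. The displacement $D$ of its state at the end of the window satisfies*
$$\Big|D-\sum_\ell\pi_\ell\Big|\le2\varepsilon\sum_\ell|\pi_\ell| .$$

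**Proof:** The displacement after block $\ell$ obeys
$$D_\ell=D_{\ell-1}+\pi_\ell+\big[g'_\ell(h_{\ell-1}+D_{\ell-1})-g'_\ell(h_{\ell-1})\big].$$
The bracket has norm at most $m'_\ell|D_{\ell-1}|$, where $m'_\ell$ is the new mass. Let $S=\sum_\ell|\pi_\ell|$, and let $r_\ell$ be the sum of the norms of the brackets up to block $\ell$. Then $|D_{\ell-1}|\le S+r_{\ell-1}$, so $S+r_\ell\le(1+m'_\ell)(S+r_{\ell-1})$. The final error is thus at most $(e^{\sum m'_\ell}-1)S$. Since $e^\varepsilon-1<2\varepsilon$, this is at most $2\varepsilon S$ for small changes. ∎

**Lemma 2.** *The window contains at least three inactive neurons.*

**Proof:** Let $\omega_\ell=(v_\ell,u_\ell)$ be the first neuron of block $\ell$. If $\omega_\ell\neq0$, give it a *type* in $\{+,-,0\}^n$. The $i$-th entry is $+$ if $u_\ell\cdot\tilde z_i>\varepsilon H|\omega_\ell|$, it is $-$ if $u_\ell\cdot\tilde z_i<-\varepsilon H|\omega_\ell|$, and it is $0$ otherwise.

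**(1) Counting types.** Shrinking $u_\ell/|\omega_\ell|$ slightly preserves these three conditions. It also moves the vector into an open cell of the arrangement of the $2n$ hyperplanes $\{u\cdot\tilde z_i=\pm\varepsilon H\}$ in $\mathbb R^{d+1}$. This cell determines the type, and there are at most $\sum_{j\le d+1}\binom{2n}{j}\le(2n+1)^{d+1}$ cells. So there are at most $\min\{3^n,(2n+1)^{d+1}\}$ types.

**(2) Neurons of the same type are nearly orthogonal.** Let $\omega_s$ and $\omega_t$ be nonzero and of the same type, with $s\ne t$. Put $P=|\omega_s||\omega_t|$. For small $\eta$ of either sign, replace them by
$$\omega_s+\eta\,\omega_t\qquad\text{and}\qquad\omega_t-\eta\,\omega_s .$$
The penalty changes by $\eta(\lambda_s-\lambda_t)\langle\omega_s,\omega_t\rangle+O(\eta^2)$.

Fix a sample $i$, and omit terms of order $\eta^2$. Only $\pi_s$ and $\pi_t$ can be nonzero. Each has norm at most $|\eta|HP$, because $|v_s||u_t|+|v_t||u_s|\le P$. We bound their sum according to the $i$-th entry of the type.

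- *Entry $-$.* By (3), both neurons are strictly off at their inputs. So $\pi_s=\pi_t=0$.

- *Entry $+$.* By (3), both are strictly on. With $K=v_su_t^\top+v_tu_s^\top$, we have $\pi_s=\eta K\tilde h_{s-1,i}$ and $\pi_t=-\eta K\tilde h_{t-1,i}$. Since $\|K\|\le P$, (3) gives $|\pi_s+\pi_t|\le|\eta|\varepsilon HP$.

- *Entry $0$.* By (3), every state $h$ of sample $i$ in the window satisfies $|u_s\cdot\tilde h|\le2\varepsilon H|\omega_s|$ and $|u_t\cdot\tilde h|\le2\varepsilon H|\omega_t|$. With $h=h_{s-1,i}$, this gives
$$|\pi_s|\le|\eta|\big(|v_s||u_t\cdot\tilde h|+|v_t||u_s\cdot\tilde h|\big)\le4|\eta|\varepsilon HP .$$
The same bound holds for $\pi_t$.

In all cases $|\pi_s+\pi_t|\le8|\eta|\varepsilon HP$. By Lemma 1, each output of the window moves by at most $12|\eta|\varepsilon HP+O(\eta^2)$. The loss changes by at most $\Gamma$ times this. Since $F$ does not decrease to first order for either sign of $\eta$,
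$$\Delta\,|\langle\omega_s,\omega_t\rangle|\le12\,\Gamma H\varepsilon\,P .$$
By (2), $|\langle\omega_s,\omega_t\rangle|<P/(2d+1)$.

**(3) Conclusion.** Suppose that $2d+2$ nonzero first neurons share a type. After normalization, their Gram matrix is strictly diagonally dominant, so they are linearly independent. This is impossible in $\mathbb R^{2d+1}$. Each type thus occurs at most $2d+1$ times, and at most $k-3$ of the $k$ first neurons are nonzero. ∎

### A.3 Proof of Theorem 1

Fix $i$ and let $g=\nabla R_i(h_{L,i})$. We may assume $g\neq0$. Let $M_1$ and $M_2$ be the masses before and after the window, so that $M_1+M_2\le B$.

**(1) Isolating sample $i$.** By (F), $|z_j-z_i|\ge e^{-2M_1}\gamma$ for $j\ne i$. A uniformly random unit vector $a\in\mathbb R^d$ satisfies $\mathbb P(|a_1|<s)\le s\sqrt d$. By a union bound, there is a unit vector $a$ with
$$|a\cdot(z_j-z_i)|\ \ge\ \delta:=\frac{e^{-2M_1}\gamma}{n\sqrt d}\qquad\text{for all }j\ne i .$$
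Define the hat function
$$\psi(h)=\frac1\delta\Big[(a\cdot(h-z_i)+\delta)_+-2\,(a\cdot(h-z_i))_++(a\cdot(h-z_i)-\delta)_+\Big].$$
It equals $1$ at $z_i$ and $0$ at every other $z_j$.

Since $\delta\le1\le H$, the weight vector of each of its three ReLUs, including the bias, has norm at most $3H$. For any $\xi\in\mathbb R^d$, the map $\psi(\cdot)\xi$ is therefore a sum of three neurons. After rescaling each so that $|u|=|v|$, their total mass is
$$\mu=\sum|u||v|\le12H|\xi|/\delta . \tag{4}$$

**(2) The perturbation.** For small $\eta>0$, take
$$\xi=G^{-1}(h_{L,i}-\eta g)-G^{-1}(h_{L,i}),\qquad\text{so that}\qquad|\xi|\le e^{2M_2}\eta|g| . \tag{5}$$
Moving the window output of sample $i$ by exactly $\xi$, and fixing the others, would change the loss by $-\eta|g|^2+o(\eta)$.

Put the three neurons of $\psi(\cdot)\xi$ in the three inactive positions given by Lemma 2. The penalty increases by at most $2\lambda\mu$. For each sample $j$, we have $\sum_\ell|\pi_\ell|\le H\mu$, and (3) gives $|\sum_\ell\pi_\ell-\psi(z_j)\xi|\le\varepsilon H\mu$. By Lemma 1, the true displacement of each window output is within $3\varepsilon H\mu$ of the ideal one. By (2), this discrepancy costs at most $3\Gamma H\varepsilon\mu\le\lambda\mu$ in the loss.

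**(3) Conclusion.** By (4) and (5), the perturbed parameter $\theta'$ satisfies
$$F(\theta')-F(\theta)\le-\eta|g|^2+3\lambda\mu+o(\eta)\le-\eta|g|\Big(|g|-\frac{36\,n\sqrt d\,Xe^{3B}}{\gamma}\lambda\Big)+o(\eta).$$
Also $|\theta'-\theta|^2=2\mu=O(\eta)$. Local minimality now gives (1).

Lemma 2 used only first-order conditions, so the same display proves Remark (2) after the theorem. ∎

## Appendix B. Proof of Theorem 2

**(1)** Choose orthonormal vectors $a,a'$ such that the numbers $a\cdot x_i$ are distinct and the numbers $a'\cdot y_i$ are distinct. Almost every orthonormal pair works.

Any vector values at $n$ distinct reals can be interpolated by a function $s\mapsto\sum_{j\le n}v_j(s-t_j)_+$, with the $v_j$ in the span of those values. Indeed, placing $t_j$ just below the $j$-th smallest point gives a triangular system.

A neuron that reads $a\cdot h$ and writes orthogonally to $a$ leaves $a\cdot h$ unchanged. Consecutive blocks of this kind therefore add up exactly. Use $n$ neurons that read $a\cdot h$ and write along $a'$ to reach $a'\cdot h_i=a'\cdot y_i$ for all $i$. Then use $n$ neurons that read $a'\cdot h$ and write orthogonally to $a'$ to reach $h_i=y_i$.

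Let $B_0$ be the sum of $|u||v|$ over these $2n$ neurons. Split each neuron into $\lfloor L/(2n)\rfloor\ge L/(4n)$ equal parts in consecutive blocks, and rescale each part so that $|u|=|v|$. Set all other neurons to zero. The total mass is $B_0$, and $m_\ell\le4nB_0/L\le\frac12$.

**(2)** The set $\mathcal N$ is compact, so a minimizer $\theta$ exists. Comparing it with the network from (1) gives $\lambda M(\theta)\le F(\theta)\le2\lambda B_0$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Reduction to gated linear networks

Fix sets $S_1,\dots,S_L$ of samples. For matrices $A_\ell\in\mathbb R^{d\times(d+1)}$ of rank at most $w$, define
$$h_{\ell,i}=h_{\ell-1,i}+\mathbb 1\{i\in S_\ell\}A_\ell\tilde h_{\ell-1,i},\qquad\bar F(A)=\frac12\sum_i|h_{L,i}-y_i|^2+\sum_\ell\lambda_\ell\|A_\ell\|_* ,$$
where $h_{0,i}=x_i$ and $\|\cdot\|_*$ is the nuclear norm.

To turn $A$ into a network, take a singular value decomposition $A_\ell=\sum_j\sigma_ja_jb_j^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$. Take orthonormal vectors $o_j\in\mathbb R^w$ with $o_1=w^{-1/2}(1,\dots,1)$, and set
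$$V_\ell=\sum_j\sqrt{\sigma_j}\,a_jo_j^\top,\qquad U_\ell=\sum_j\sqrt{\sigma_j}\,o_jb_j^\top . \tag{6}$$
Then $V_\ell U_\ell=A_\ell$ and $m_\ell=\|A_\ell\|_*$. Every row of $U_\ell$ is within $\sqrt{\sigma_2}$ of $\sqrt{\sigma_1/w}\,b_1$, where $\sigma_2=0$ if the rank is one.

**Lemma 3.** *Let $A$ be a local minimum of $\bar F$ among matrices of rank at most $w$, and let $\theta$ be given by (6). Suppose that every row $u$ of every $U_\ell$ satisfies $u\cdot\tilde h_{\ell-1,i}>0$ for $i\in S_\ell$ and $u\cdot\tilde h_{\ell-1,i}<0$ for $i\notin S_\ell$. Then $\theta$ is a local minimum of $F$.*

**Proof:** For $\theta'$ near $\theta$ the strict signs persist. The network then coincides on the data with the gated network $A'_\ell=V'_\ell U'_\ell$. Since $m'_\ell\ge\|V'_\ell\|_F\|U'_\ell\|_F\ge\|A'_\ell\|_*$, we get $F(\theta')\ge\bar F(A')\ge\bar F(A)=F(\theta)$. ∎

### C.2 Proof of Theorem 3

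Take $S_\ell=\{1\}$ for all $\ell$, so that sample 2 never moves. Put $s_\ell=|h_{\ell,1}|$ and $\varphi(s)=(1+s^2)^{-1/2}$. Since $\|A_\ell\|_*\ge|s_\ell-s_{\ell-1}|\varphi(s_{\ell-1})$, we have $\bar F(A)\ge\frac12+J(s)$, where
$$J(s)=\tfrac12(s_L-2)^2+\lambda\sum_\ell|s_\ell-s_{\ell-1}|\,\varphi(s_{\ell-1}),\qquad s_0=1 .$$

Suppose first that $\lambda>0$. Replacing each $s_\ell$ by $\min\{2,\max_{j\le\ell}s_j\}$ increases no term of $J$. So $J$ has a minimizer over nonnegative sequences with $1=s_0\le\dots\le s_L\le2$. It is not constant, because $\lambda\varphi(1)<1$.

All its steps $\delta_\ell=s_\ell-s_{\ell-1}$ are positive. Otherwise we could delete a zero step and split a positive one in half. This would lower $J$, since $\varphi$ is strictly decreasing.

For $1\le\ell<L$, stationarity in $s_\ell$ reads
$$\delta_{\ell+1}\varphi'(s_\ell)=\varphi(s_\ell)-\varphi(s_{\ell-1}) .$$
The function $\ln|\varphi'|$ is 1-Lipschitz on $[1,2]$, so the mean value theorem gives $|\ln(\delta_{\ell+1}/\delta_\ell)|\le\delta_\ell$. Since $\sum_\ell\delta_\ell\le1$, all steps are within a factor $e$ of each other. Hence $\delta_\ell\le e/L$.

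If $\lambda=0$, take $\delta_\ell=1/L$, which minimizes $J$.

In both cases, set $A_\ell=\delta_\ell\,\varphi(s_{\ell-1})^2\,e_1\,(s_{\ell-1}e_1,1)^\top$. This gives $\bar F(A)=\frac12+J(s)$, so $A$ minimizes $\bar F$. In (6), the rows of $U_\ell$ are positive multiples of $(s_{\ell-1}e_1,1)$. This vector has inner product $1+s_{\ell-1}^2>0$ with $\tilde h_{\ell-1,1}$, and $1-2s_{\ell-1}<0$ with $\tilde x_2$. So Lemma 3 applies. Finally, $m_\ell=\delta_\ell\varphi(s_{\ell-1})\le e/(\sqrt2L)<2/L$. ∎

### C.3 Proof of Theorem 4

The dataset will offer exponentially many activation patterns, so that each block can find one whose benefit matches its coefficient.

Let $q=d-1$ and $\varepsilon=2^{-q}$, and let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^d$. We write $O^*(\cdot)$ for bounds that hold up to a factor $(dLw)^C$, with $C$ absolute. These factors do not depend on $\lambda$. For small $c$ and large $d_0$, each of the finitely many such factors below is at most $\varepsilon^{-1/16}$.

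**(1) Inputs.** Take $x_*=-2e_0$ and, for $j=1,\dots,q$,
$$x_j^-=e_0-2\sqrt q\,e_j,\qquad x_j^+=e_0+\sqrt{4q+30q^22^{-j}}\;e_j .$$
Below, the index $i$ ranges over the $2q$ samples other than $x_*$. Put $c_i=2q+|x_i-e_0|^2\ge6q$.

For $T\subseteq\{1,\dots,q\}$, let $S(T)$ consist of $x_j^+$ for $j\in T$ and $x_j^-$ for $j\notin T$. Let $f_T=\sum_{i\in S(T)}\tilde x_i$. Its $e_0$-coordinate and its bias coordinate both equal $q$. Direct computation gives
$$|f_T|^2=\sum_{i\in S(T)}c_i=6q^2\Big(1+5\sum_{j\in T}2^{-j}\Big), \tag{7}$$
$$f_T\cdot\tilde x_i=c_i\ \text{ for }i\in S(T),\qquad f_T\cdot\tilde x_i\le-2q\ \text{ for }i\notin S(T),\qquad f_T\cdot\tilde x_*=-q . \tag{8}$$

**(2) Matching the coefficients.** Let $p=\lambda/(q\sqrt6)$. By (7), the numbers $p|f_T|$ run from $\lambda$ to nearly $\sqrt6\,\lambda$, with gaps at most $\frac52\lambda\varepsilon$. For each $\ell$ we can therefore choose $T_\ell$ with
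$$p|f_{T_\ell}|-\lambda_\ell\in[\lambda\varepsilon,4\lambda\varepsilon].$$
Write $S_\ell=S(T_\ell)$ and $f_\ell=f_{T_\ell}$, and set
$$E_\ell=\frac{e_0f_\ell^\top}{|f_\ell|},\qquad\alpha_\ell^*=\frac{p|f_\ell|-\lambda_\ell}{pq}\in[2\varepsilon,10\varepsilon],\qquad A^*_\ell=\alpha^*_\ell E_\ell .$$

We study the gated network on the ball $\|A-A^*\|\le\varepsilon^{5/4}$, where $\|\cdot\|$ is the Frobenius norm over all blocks. On this ball $\|A_\ell\|_F\le11\varepsilon$. Decompose $A_\ell=\alpha_\ell E_\ell+N_\ell$ with $\langle N_\ell,E_\ell\rangle=0$, and put $\nu=\|N\|\le\varepsilon$.

**(3) Expansion of the displacement.** Let $D_i=h_{L,i}-x_i$. Multiplying out the blocks gives
$$D_i=\sum_{\ell:\,i\in S_\ell}A_\ell\tilde x_i+\sum_{s<t:\ i\in S_s\cap S_t}A_t\,(A_s\tilde x_i,0)+O^*(\varepsilon^3).$$
Put $\beta_\ell=\alpha_\ell/|f_\ell|$ and $\bar\beta_i=\sum_{\ell:\,i\in S_\ell}\beta_\ell$. By (8), $\alpha_\ell E_\ell\tilde x_i=\beta_\ell c_ie_0$ for $i\in S_\ell$. Hence
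$$e_0\cdot D_i=c_i\bar\beta_i+O^*(\nu+\varepsilon^2). \tag{9}$$

We also have $\alpha_tE_t(e_0,0)=q\beta_te_0$ and the exact identity $\sum_{i\in S_\ell}e_0\cdot A_\ell\tilde x_i=|f_\ell|\alpha_\ell$. Therefore
$$\sum_ie_0\cdot D_i=\sum_\ell|f_\ell|\alpha_\ell+\frac q2\sum_ic_i\Big(\bar\beta_i^2-\sum_{\ell:\,i\in S_\ell}\beta_\ell^2\Big)+O^*(\varepsilon\nu+\varepsilon^3).$$
Use (9) for the terms $\bar\beta_i^2$ and (7) for the terms $\beta_\ell^2$. This gives
$$\sum_ie_0\cdot D_i=\sum_\ell\Big(|f_\ell|\alpha_\ell-\frac q2\alpha_\ell^2\Big)+\sum_i\frac{q}{2c_i}(e_0\cdot D_i)^2+O^*(\varepsilon\nu+\varepsilon^3). \tag{10}$$

**(4) Labels.** Let $D_i^*$ be the value of $D_i$ at $A^*$. Set
$$y_*=-3e_0,\qquad y_i=x_i+pe_0+r_i,\qquad r_i=D_i^*-\frac{pq}{c_i}(e_0\cdot D_i^*)\,e_0 .$$
Since $|\tilde x_i|\le4d$ and $r_i=O^*(\varepsilon)$, Assumptions 1 and 2 hold with $X=5d$ and $\gamma=1$. The quadratic
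$$Q_i(D)=\tfrac12|D-r_i|^2-\frac{pq}{2c_i}(e_0\cdot D)^2$$
is convex, because $pq/c_i<1$. By the choice of $r_i$, it is minimized at $D_i^*$.

The loss of sample $i$ equals $\frac12|D_i-r_i|^2-p\,e_0\cdot D_i$ plus a constant, and $x_*$ never moves. Substituting (10) and completing the square in $\alpha_\ell$ yields
$$\bar F(A)=\mathrm{const}+\sum_iQ_i(D_i)+\sum_\ell\Big[\lambda_\ell\big(\|A_\ell\|_*-\alpha_\ell\big)+\frac{pq}2(\alpha_\ell-\alpha_\ell^*)^2\Big]+\lambda\,O^*(\varepsilon\nu+\varepsilon^3).$$

**(5) A local minimum of $\bar F$.** At $A^*$, the brackets and $\nu$ vanish. On the whole ball we have
$$\|A_\ell\|_*-\alpha_\ell\ \ge\ \|A_\ell\|_F-\alpha_\ell\ \ge\ \frac{\|N_\ell\|_F^2}{22\varepsilon}.$$
Moreover $pq/2\ge\lambda/5$, and $O^*(\varepsilon\nu)\le\nu^2/(44\varepsilon)+O^*(\varepsilon^3)$. Hence
$$\bar F(A)-\bar F(A^*)\ \ge\ \lambda\Big[\frac{\nu^2}{44\varepsilon}+\frac{|\alpha-\alpha^*|^2}5-O^*(\varepsilon^3)\Big]\ \ge\ \lambda\Big[\frac{\|A-A^*\|^2}5-O^*(\varepsilon^3)\Big].$$
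This is positive on the boundary of the ball, where $\|A-A^*\|^2=\varepsilon^{5/2}$.

The points of the ball whose blocks have rank at most $w$ form a compact set containing $A^*$. A minimizer $A$ of $\bar F$ on this set lies in the open ball. It is thus a local minimum of $\bar F$ among matrices of rank at most $w$.

**(6) The signs.** Each $A_\ell$ is within $\varepsilon^{5/4}$ of $\alpha_\ell^*E_\ell$. So its singular values satisfy $\sigma_1\ge\varepsilon$ and $\sigma_2\le\varepsilon^{5/4}$. From $\sigma_1b_1=A_\ell^\top a_1$, we can choose the sign of $(a_1,b_1)$ so that $b_1=f_\ell/|f_\ell|+O(\varepsilon^{1/4})$.

Every row of $U_\ell$ in (6) is then a positive multiple of $f_\ell/|f_\ell|+O^*(\varepsilon^{1/8})$. Every state is within $O^*(\varepsilon)$ of its input. By (7) and (8), the inner products of $f_\ell/|f_\ell|$ with $\tilde x_*$ and with all $\tilde x_i$ have the required signs, and their absolute values are at least $\frac16$. Lemma 3 therefore gives a local minimum of $F$.

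None of its neurons is inactive, and $m_\ell=\|A_\ell\|_*\le11\sqrt d\,\varepsilon\le1/(4L)$. The sample $x_*$ does not move, so its error is $1$. ∎

## Appendix D. Proof of Theorem 5

We use two standard facts.

- If $\Psi$ is locally Lipschitz, $\Phi$ and $P$ are continuously differentiable, and $\omega$ is a local minimum of $\Psi\circ\Phi+P$, then $\nabla P(\omega)=D\Phi(\omega)^\top p$ for some vector $p$ [17, Section 2.3].
- The image of $\mathbb R^m$ under a semialgebraic map has dimension at most $m$ [18, Section 2.8].

Let $z_i$ be the inputs of the wide block at the local minimum. For each nonzero neuron $\omega_j=(v_j,u_j)$, let
$$S_j=\{i:u_j\cdot\tilde z_i>0\},\qquad I_j=\{i:u_j\cdot\tilde z_i=0\}.$$
Let $\Pi_j$ be the projection onto the orthogonal complement of $\{\tilde z_i:i\in I_j\}$.

Vary only the nonzero neurons of this block, keeping each $u_j$ in the range of $\Pi_j$. Locally, the outputs of the block are then the polynomials $z_i+\sum_{j:\,i\in S_j}v_j(u_j\cdot\tilde z_i)$. The loss is a locally Lipschitz function of these outputs. By the first fact, there are $p_1,\dots,p_n\in\mathbb R^d$ such that every nonzero neuron satisfies
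$$\kappa_jv_j=G_ju_j,\qquad\kappa_ju_j=G_j^\top v_j,\qquad\text{where }G_j=\sum_{i\in S_j}p_i\tilde z_i^\top\Pi_j .$$
Thus $\kappa_j$ is a singular value of $G_j$.

Once we fix $S_j$, $I_j$ and the index of this singular value, it is a semialgebraic function of $(z,p)\in\mathbb R^{2nd}$. Suppose that $2nd+1$ neurons are nonzero. Their coefficients then lie in the image of one of finitely many semialgebraic maps from $\mathbb R^{2nd}$ to $\mathbb R^{2nd+1}$. By the second fact, the vectors $\kappa$ for which this is possible form a null set $\mathcal C$.

For $\kappa\notin\mathcal C$, the block has at least $w-2nd\ge3$ inactive neurons. Repeat Section A.3 with this block as the window and with $B=M(\theta)$. The three inserted neurons now read the $z_j$ themselves and write directly to the output of the window. The displacement is therefore exactly the ideal one, and (2), (3) and Lemma 1 are not needed. The perturbation raises the penalty by at most $2\lambda\mu$, so the final display of Section A.3 holds and gives (1). ∎
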